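\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\Sh}{\hat{\mathbf\Sigma}}
\newcommand{\Db}{\bar\Delta}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\begin{center}
{\large\bf WHAT COVARIANCE THRESHOLDING COSTS\\[2pt]
IN HIGH-DIMENSIONAL VARIABLE SELECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:} The covariance-thresholded lasso selects variables
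after deleting the small entries of the sample covariance matrix. As estimates
of a sparse population covariance, these entries are noise. We ask how well
any method can select variables without them. For independent Gaussian
predictors the answer is governed by $\Delta$, the sum of squares of the
off-diagonal entries retained in a row. If $\Delta\le1$, the retained entries
are useless: to first order, no method is sign consistent with fewer
observations than univariate thresholding, and the ordinary lasso does
strictly better. If $\Delta>1$, a polynomial-time method needs strictly fewer
observations than univariate thresholding. If $\Delta\to\infty$ and the
signal-to-noise ratio is moderate, it attains the optimal constant for the full
data, while using a polynomially small fraction of the matrix.

\vspace{6pt}\noindent{\it Key words and phrases:} Covariance thresholding,
large p small n, phase transition, random design, sign consistency, summary
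statistics.
\end{quotation}

\section{Introduction}

Many methods of variable selection see the data only through second moments.
Consider the linear model
\begin{equation}
\y=\X\beta+\e,\qquad \e\sim N(0,\sigma^2I_n),
\end{equation}
where $\X$ is $n\times p$ and the set $S=\{j:\beta_j\ne0\}$ of true variables
has $s$ elements. The lasso (Tibshirani 1996) minimizes
\begin{equation}\label{lasso}
b^T\Sh b-2b^T\X^T\y/n+2\lambda\|b\|_1,\qquad
\Sh=(\hat\sigma_{ij})=\X^T\X/n .
\end{equation}
When the population covariance $\mathbf\Sigma$ is sparse, thresholding improves
$\Sh$ as an estimate of it (Bickel and Levina 2008). Jeng and Daye (2010)
therefore proposed the covariance-thresholded lasso, which replaces $\Sh$ in
(\ref{lasso}) by a matrix $\Sh_\nu$ whose off-diagonal entries vanish wherever
$|\hat\sigma_{ij}|\le\nu$. As $\nu$ grows, the method passes from the lasso to
univariate soft thresholding (UST), which ranks variables by $|\X_j^T\y|$.

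The deleted entries have a second role, however. The same fluctuations occur in
$\X^T\y/n=\Sh\beta+\X^T\e/n$, and a method that knows them can cancel them. In
this paper we ask what their deletion costs the \emph{best possible} selector
based on
\[
\cD_\nu=(\Sh_\nu,\ \X^T\y,\ \y^T\y).
\]
We take $\Sh_\nu$ to be hard thresholded, with its diagonal kept. Soft and
adaptive thresholding are one-to-one on the retained entries, so they give
equivalent data.

We study the case $\mathbf\Sigma=I_p$, where thresholding introduces no bias
in estimating $\mathbf\Sigma$. As in the introductory example of Jeng and Daye,
the signals have equal size and the signal-to-noise ratio is fixed. Thus $\X$
has independent $N(0,1)$ entries, $\beta$ has exactly $s$ nonzero entries, each
equal to $\pm\rho$, and as $p\to\infty$,
\begin{equation}\label{regime}
s=p^{\theta+o(1)},\qquad s\rho^2=h,\qquad \sigma^2=1-h,\qquad
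n=(r+o(1))\,\frac{2s\log p}{h}.
\end{equation}
Here $\theta,h\in(0,1)$ and $r>0$ are fixed, and $s$ and $h$ are known. The
signal-to-noise ratio is $h/(1-h)$, and $r$ measures the sample size. With
$Z\sim N(0,1)$, we assume that
\begin{equation}\label{Delta}
\frac pn\,E\big[Z^2\,1(|Z|>\sqrt n\,\nu)\big]\longrightarrow\Delta\in[0,\infty].
\end{equation}
For $0<\Delta<\infty$, this is the limiting sum of squares of the retained
off-diagonal entries in a row. The row keeps about $\Delta n/(2\log(p/n))$
entries, and
\[
n\nu^2=2\log(p/n)+\log\log(p/n)+\log(4/\pi)-2\log\Delta+o(1).
\]

UST is sign consistent when $r>r_0:=(1+\sqrt\theta)^2$. Our main result is that
\emph{some selector based on $\cD_\nu$ improves on $r_0$ if and only if
$\Delta>1$}. For an example, take $\theta=h=1/2$. The ordinary lasso is then
sign consistent for $r>1.96$, and our results give the following critical
values of $r$, to two decimals.
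\begin{center}
\begin{tabular}{|l||c|c|c|c|c||c|}\hline
data & $\Delta\le1$ & $\Delta=2$ & $\Delta=5$ & $\Delta=20$ & $\Delta=\infty$
& $(\X,\y)$\\ \hline
critical $r$ & $2.91$ & $\le2.50$ & $\le1.91$ & $\le1.57$ & $1.46$ & $1.46$\\
\hline
\end{tabular}
\end{center}

Earlier limits for selection concern either the full data or a particular
method. In our units, Fletcher, Rangan and Goyal (2009) show that UST succeeds
for $r>4$ and that every method fails for $r<1-h$. Wainwright (2009) analyzes
the lasso, Genovese, Jin and Wasserman (2009) compare it with UST, and Ndaoud
and Tsybakov (2020) attain the optimal order of $n$ by a two-step method. Ji
and Jin (2012) obtain optimal selection from a sparsified Gram matrix when $n$
exceeds $s$ by a power of $p$. That corresponds to $h\to0$, where the gap
between $r_0$ and the full-data limit disappears. The consistency theorem of
Jeng and Daye requires $n\gg s^2\log p$. We know of no earlier lower bound that
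accounts for the thresholding and applies to all selectors.

The retained entries form a signed, weighted random geometric graph on the
columns of $\X$. For the unsigned, unweighted graph, Fernandez and Zhu (2026),
improving on Li and Schramm (2023), estimate the latent inner products
consistently under a condition that reads $\Delta\gg\log p$ in our units. Mao
and Zhang (2024) rule out consistent estimation for bounded $\Delta$. Liu et
al.\ (2024) complete low-rank matrices from a constant fraction of their
entries, chosen by size. Results on average error do not settle our question.
Sign consistency depends on events of polynomially small probability for
single variables, and the retained entries are exact real numbers.

Section 2 separates the response from the covariances and describes our
algorithm. Section 3 states the results and compares them with the lasso.
Section 4 discusses their scope, and the Appendix contains the proofs.

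\section{Selection from the Thresholded Matrix}

Write $\ell=\log p$ and $N=n-1$, so that $N\asymp s\ell$. We use $|\cdot|$ for
Euclidean length or cardinality and $\|\cdot\|$ for the spectral norm, in which
all matrix error terms are measured. The symbol $G$ denotes a standard normal
vector, and $c,C$ are positive constants. An event holds \emph{with
overwhelming probability} (w.o.p.) if it fails with probability
$p^{-\omega(1)}$.

\subsection{Separating the Response from the Covariances}

Let $u=\X^T\y/|\y|$. For a matrix $W$ with columns $W_j\in\mathbb R^N$, let
$T_\tau$ consist of the lengths $|W_j|$ and of the positions and values of the
products $W_i^TW_j/\sqrt N$, $i\ne j$, that exceed $\tau$ in absolute value. We
call these products \emph{retained}.

\begin{lemma}\label{split}
We have $\X^T\X=uu^T+W^TW$, where $W$ is independent of $(|\y|,u)$ and has $N$
independent $N(0,I-\beta\beta^T)$ rows. Given $|\y|$, the law of $u$ is
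$N(|\y|\beta,I-\beta\beta^T)$. On the event $\|u\|_\infty\le\ell$, which holds
w.o.p.,
\begin{itemize}
\item[(a)] $(|\y|,u,T_\tau)$ determines $\cD_\nu$ if
$\tau\le\sqrt n\nu-n^{-1/3}$;
\item[(b)] $\cD_\nu$ determines $(|\y|,u,T_\tau)$ if
$\sqrt n\nu+n^{-1/3}\le\tau\le\ell$.
\end{itemize}
\end{lemma}

In particular, uniformly in $j$ and with independent $N(0,1)$ variables $Z_j$,
\begin{equation}\label{u}
u_j=\sqrt{2r\ell}\,\sgn(\beta_j)+Z_j+o_p(\sqrt\ell).
\end{equation}
This gives the threshold $r_0$ for UST. The question is whether the independent
observation $T_\tau$ adds anything. Related connections between regression and
spiked covariances are used by Bresler, Park and Persu (2018) and Kelner et
al.\ (2024).

Moving $\sqrt n\nu$ by $n^{-1/3}$ does not change $\Delta$. Whenever we work
with $T_\tau$, we let $\Delta$ be the limit (\ref{Delta}) with $\tau$ in place
of $\sqrt n\nu$, and we arrange that $0<\Delta<\infty$. Then $q=P(|Z|>\tau)$
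satisfies
\begin{equation}\label{q}
\tau^2\sim2\log(1/q)\asymp\ell,\qquad pq\tau^2\sim\Delta N .
\end{equation}

\subsection{Computations}

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. Put $f(z)=c_0\tau\,\sgn(z)\,\psi(\tau^2(|z|-\tau))$, with
$c_0>0$ chosen so that $Ef(Z)^2=EZf(Z)=:\gamma$. Then $c_0\to1$ and
$\gamma\sim q\tau^2$, so $\Db:=p\gamma/N\to\Delta$. Also $|f'|\le C\tau^3$ and
$|f''|\le C\tau^5$. For a set $A$ of columns and $w\in\mathbb R^N$, define
\[
J_A(w)=N^{-1/2}\big(f(W_i^Tw/\sqrt N)\big)_{i\in A}.
\]
For $j\notin A$, the vector $J_A(W_j)$ is a function of $T_\tau$.

The following recursion spreads knowledge of a few columns to the others. Let
$L=\lceil\sqrt\ell\,\rceil$, and let $A_0,\dots,A_L$ be disjoint, with
$|A_0|=\delta p$ and $|A_k|=\alpha p/L$ for $k\ge1$. Given $\kappa\in(0,1]$,
put
\[
\mu_0=\kappa\delta,\qquad
\mu_t=\kappa\delta+\frac{\alpha t}{L}\,\frac{\Db\mu_{t-1}}{1+\Db\mu_{t-1}} .
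\]
For $K\subseteq\{1,\dots,L\}$ let $A(K)=A_0\cup\bigcup_{k\in K}A_k$. Start from
a matrix $\hat W^\emptyset$ with columns indexed by $A_0$. The matrix
$\hat W^K$ has the same columns on $A_0$, and
\begin{equation}\label{rec}
\hat W^K_i=\frac{\hat W^{K\setminus k}\,J_{A(K\setminus k)}(W_i)}
{1+\Db\mu_{|K|-1}},\qquad i\in A_k,\ k\in K .
\end{equation}
Write $A$, $J$ and $\hat W$ for $A(K)$, $J_{A(K)}$ and $\hat W^K$ when
$K=\{1,\dots,L\}$. By linearity $\hat W=\hat W^\emptyset\Phi$, where $\Phi$
depends only on $T_\tau$. As $2^L=p^{o(1)}$, we can compute $\Phi$ in
polynomial time. This is the color-coding device of Alon, Yuster and Zwick
(1995), used for estimation by Hopkins and Steurer (2017).

For $\Delta>1$ set
\begin{equation}\label{g}
m=1-\frac1\Delta,\qquad g=1+\frac{m^2h}{1-mh}.
\end{equation}

\medskip\noindent ALGORITHM: Selection by covariance completion
($1<\Delta<\infty$, $\tau=\sqrt n\nu+n^{-1/3}$)
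\begin{enumerate}\itshape
\item Let $\mathcal C$ index the $\lfloor p/\ell\rfloor$ largest $|u_j|$. Put
$\tilde\beta_j=\rho\,\sgn(u_j)$ for the $s$ largest, and $\tilde\beta_j=0$
otherwise.
\item Split the indices outside $\mathcal C$, in their natural order, into $A'$
of size $\lfloor p/\ell\rfloor$, $A_0$ of size $\lceil p/\ell^5\rceil$, and $L$
equal classes, discarding fewer than $L$ indices. Compute $\Phi$ with
$\kappa=1$. Let $\Pi$ be the orthogonal projection onto its row space.
\item Let the diagonal matrix $\Lambda$ hold the $N$ largest eigenvalues of
\[
\hat\Gamma=\frac{p}{\Db|A'|}\sum_{j\in A'}\Pi J(W_j)J(W_j)^T\Pi-\Pi,
\]
and let the rows of $V$ be corresponding orthonormal eigenvectors. Stop if
$\Lambda$ is not positive definite. Put $H=(p/\Db)^{1/2}\Lambda^{-1/2}V$, and
then set to zero each column of $H$ longer than $\ell\sqrt N$.
\item For $j\in\mathcal C$, put $x_j=\sum_{i\ne j}\tilde\beta_iHJ(W_i)$ and
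$v_j=H^Tx_j/\sqrt N$. Set to zero each entry of $v_j$ that exceeds $\ell$ in
absolute value.
\item Compute $\chi_j=u_j-\frac{m^2}{1-mh}\,v_j^TJ(W_j)$ for $j\in\mathcal C$.
Select the $s$ largest $|\chi_j|$, with signs $\sgn(\chi_j)$.
\end{enumerate}

Steps 2 and 3 estimate the columns of $W$ up to a rotation. Step 4 uses them to
impute $\sum_{i\ne j}\tilde\beta_iW_i^TW_j/\sqrt N$, almost all of whose terms
were deleted. Step 5 subtracts a multiple of this sum, as the two-step method
of Ndaoud and Tsybakov (2020) does with observed covariances.

\section{Theoretical Results on Variable Selection}

Both sides of the transition rest on the accuracy of (\ref{rec}).

\begin{lemma}\label{reclem}
Let the columns of $W_A$ be independent standard normal vectors. Fix
$\eta\ge0$, put $\kappa=1/(1+\eta^2)$, and start (\ref{rec}) from
$\hat W_i^\emptyset=\kappa(W_i+\eta G_i)$ with independent $G_i$. Suppose that
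$\delta\ge\ell^{-5}$ and $(\delta,\alpha)\to(\delta_0,\alpha_0)$ with
$\alpha_0>0$. Then, w.o.p.,
\[
\hat WW_A^T/p=\mu_LI+o(1),\qquad \hat W\hat W^T/p=\mu_LI+o(1).
\]
Moreover $\liminf\mu_L\ge\mu_*$, where $\mu_*$ is the largest nonnegative root
of $\mu=\kappa\delta_0+\alpha_0\Delta\mu/(1+\Delta\mu)$.
\end{lemma}

\subsection{A Lower Bound for All Selectors}

In this subsection the nonzero coefficients are positive. Let $P_S$ be the law
of $T_\tau$. For $i\in S$, let $P_{S,i}$ be its law when $W_i$ is replaced by
an independent standard normal vector.

\begin{lemma}\label{key}
Let $\Delta=1$ and $\varepsilon>0$. Then
$\sup\{P_S(B):P_{S,i}(B)\le p^{-\varepsilon}\}\to0$.
\end{lemma}

Thus, even when all other true variables are known, a test of one variable from
$T_\tau$ has no power at any polynomially small level.

\begin{thm}\label{lower}
Assume (\ref{regime}) and $\Delta\le1$, and let $S$ be uniform among sets of
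size $s$.
\begin{itemize}
\item[(i)] If $r<r_0$, any list of $p^{o(1)}$ sets computed from $\cD_\nu$
contains $S$ with probability tending to $0$. In particular, no selector based
on $\cD_\nu$ is sign consistent uniformly in $\beta$.
\item[(ii)] If $r<1$ and $\varepsilon>0$, any $\hat S$ computed from $\cD_\nu$
with $|\hat S|\le p^{1-r-\varepsilon}$ has sensitivity
$E|\hat S\cap S|/s\to0$.
\end{itemize}
\end{thm}

UST matches both bounds. By (\ref{u}), it is sign consistent for $r>r_0$, and
its first $s+p^{1-r+\varepsilon}$ variables have sensitivity tending to $1$.

Part (i) covers the covariance-thresholded lasso with any operator, even when
it is tuned with knowledge of $S$ over a grid of $p^{o(1)}$ pairs
$(\nu',\lambda)$ with $\nu'\ge\nu$. The choice $\nu=C\sqrt{\log(s(p-s))/n}$ of
Jeng and Daye has $\Delta=0$ whenever $C\ge\sqrt2$. The theorem also applies to
centered and standardized data. Centering reduces $n$ by one, and the
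thresholded correlations are w.o.p.\ determined by $\cD_{\nu(1-n^{-1/3})}$.

\subsection{Sign Consistency above the Transition}

\begin{lemma}\label{Hlem}
Let $1<\Delta<\infty$, and let the columns in $A\cup A'$ be independent
standard normal vectors. Put $O=\Db HW_A^T/p$. Then, w.o.p.,
\[
O^TO=I+o(1),\qquad \Db\|H\|^2/p\le1/(\Delta-1)+o(1).
\]
\end{lemma}

\begin{thm}\label{upper}
Assume (\ref{regime}), $1<\Delta\le\infty$, and
\begin{equation}\label{suff}
r>\max\{r_0/g,\ \theta,\ 1-\theta\}.
\end{equation}
Then the algorithm returns $\sgn(\beta)$ with probability tending to $1$,
uniformly in $\beta$. If $\Delta=\infty$, we first raise $\nu$ so that $\Delta$
is finite and (\ref{suff}) still holds.
\end{thm}

Since $g>1$ and $r_0>1$, the right side of (\ref{suff}) is smaller than $r_0$
for every $\Delta>1$.

\subsection{Comparison with the Lasso and the Full Data}

The following benchmarks come from the standard arguments of Wainwright (2009)
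and Fletcher, Rangan and Goyal (2009), with the constants tracked.

\begin{lemma}\label{bench}
Assume (\ref{regime}). The lasso with $\lambda=\rho/\sqrt{r_0}$ is sign
consistent if $r>h+(1-h)r_0$. If $r<(1-h)r_0$, no selector based on $(\X,\y)$
is sign consistent uniformly in $\beta$.
\end{lemma}

Let $r^*(\Delta)$ be the infimum of the values of $r$ at which some selector
based on $\cD_\nu$ is uniformly sign consistent. The results above combine as
follows.

\begin{cor}
For all $\theta,h\in(0,1)$, we have $r^*(\Delta)=r_0$ if and only if
$\Delta\le1$. For $\Delta>1$,
\[
(1-h)r_0\le r^*(\Delta)\le\max\{r_0/g,\theta,1-\theta\}<r_0 .
\]
If $(1-h)r_0\ge\max\{\theta,1-\theta\}$, then $r^*(\infty)=(1-h)r_0$, which is
also the critical value for the full data.
\end{cor}

The last condition holds, for instance, when $\theta\ge1/4$ and the
signal-to-noise ratio is at most $2$. When $\Delta\le1$, there is a nonempty
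range $h+(1-h)r_0<r<r_0$ in which the lasso is sign consistent and no method
based on $\cD_\nu$ is.

\section{Conclusion and Further Discussions}

Estimating a covariance matrix and selecting variables call for different
thresholds. Removing all spurious covariances requires $n\nu^2\approx4\log p$.
The usefulness of the matrix for selection ends much earlier, in a window of
bounded width around $n\nu^2=2\log(p/n)+\log\log(p/n)$. Below that window the
retained entries, though individually noise, jointly predict the deleted ones.

We have not determined $r^*(\Delta)$ for $1<\Delta<\infty$. Our results are
asymptotic, and the algorithm is meant to prove attainability; we have not
examined it numerically. For other sparse $\mathbf\Sigma$ the retained entries
also describe the population, and thresholding can then have benefits that our
model does not show.

\section{Appendix}

\subsection{Preliminary Lemmas}

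We use two standard inequalities. The first (Pisier 1986) states that, for
$k\ge2$,
\begin{equation}\label{pisier}
\|\phi(G)-E\phi(G)\|_{L^k}\le C_k\big\|\,|\nabla\phi(G)|\,\big\|_{L^k}.
\end{equation}
The second is the matrix Bernstein inequality (Tropp 2012), applied after
truncation. Consider at most $k\le p$ independent copies $z_i$ of a vector $z$
of dimension at most $2p$. If $\|Ezz^T\|\le C$, $E|z|^4\le p^C$, and
$|z|^2\le B$ w.o.p., where $1\le B\le k/\ell^2$, then
\begin{equation}\label{bern}
\Big\|\sum_i(z_iz_i^T-Ezz^T)\Big\|\le C\ell\sqrt{kB}\qquad\text{w.o.p.}
\end{equation}

For a set $A$ of at most $p$ columns, let
$D(w)=\{i\in A:|W_i^Tw|>\tau\sqrt N\}$. Call $W_A$ \emph{regular} if
\begin{itemize}
\item[(R1)] $|W_i^TW_j/N-1(i=j)|\le\ell/\sqrt N$ for all $i,j\in A$;
\item[(R2)] $\|W_A\|^2\le2p$, and $\|W_D\|^2\le C(N+|D|\ell)$ for all
$D\subseteq A$;
\item[(R3)] $P(|D(G)|>N/4)\le e^{-\sqrt N}$, with $W_A$ held fixed.
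\end{itemize}
A standard normal matrix is regular w.o.p. Indeed, (R1) and (R2) follow from
Gaussian tail bounds and a union bound. For (R3), fix $w$ with
$|w|^2\le N(1+1/\ell)$. Then $|D(w)|$ is binomial with mean
$O(pq)=O(N/\ell)$. Hence $|D(G)|>N/4$ has joint probability at most
$e^{-cN/\ell^2}$, and Markov's inequality applies.

In the next two lemmas $W_A$ is fixed and regular, and $J=J_A$.

\begin{lemma}\label{mom}
Let $w=\varsigma G$ with $|\varsigma-1|\le N^{-1/2}$. Then
\[
EJ(w)w^T=\frac\Db pW_A^T+O(p^{-1/2-c}),\qquad
EJ(w)J(w)^T=\frac\Db pI+\frac{\Db^2}{p^2}W_A^TW_A+O(p^{-1-c}).
\]
Also $P(i\in D(w))\sim q$, and $P(i,j\in D(w))\sim q^2$ for $i\ne j$.
\end{lemma}

\noindent{\em Proof.} Let $z_i=W_i^Tw/\sqrt N$. By (R1), the density of
$(z_i,z_j)$ on $[-\ell,\ell]^2$ is $1+O(\ell^3/\sqrt N)$ times the standard
normal density, and the complement has probability $p^{-\omega(1)}$. This
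proves the last assertion. It also shows that $Ef'(z_i)$ and $Ef(z_i)^2$ equal
$\gamma(1+O(p^{-c}))$. Gaussian integration by parts gives
$EJ_i(w)w=\varsigma^2Ef'(z_i)W_i/N$, which proves the first formula.

Let $t_{ij}=\varsigma^2W_i^TW_j/N$. The derivative of $Ef(z_i)f(z_j)$ with
respect to the covariance $t$ is $Ef'(z_i)f'(z_j)$. The function $f'$ is even,
nonnegative and supported in $[-\tau-1,\tau+1]$. On that range, the ratio of
the joint density to the product of its marginals is $1+O(\tau^4t^2)$ plus a
multiple of $z_iz_j$, which integrates to zero against $f'(z_i)f'(z_j)$. Hence
\[
Ef(z_i)f(z_j)=t_{ij}\,Ef'(z_i)\,Ef'(z_j)+O(\gamma^2\tau^4|t_{ij}|^3).
\]
Divide by $N$. The main terms are the off-diagonal entries of
$(\Db/p)^2W_A^TW_A$, up to row and column factors $1+O(p^{-c})$. The diagonal
of that matrix is $O(N/p^2)$. The remainders have absolute row sums
$O(\ell^5p^{-1}N^{-1/2})$. With (R2), the second formula follows. \qed

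\begin{lemma}\label{tail}
(a) Let $F(w)=v^TJ(w)$ with $\|v\|_\infty\le\ell$, and let
$\varsigma_F^2=\Var F(G)$. Uniformly in $|a|\le\ell$ and $t\ge0$,
\[
P\big(|F(G+a)-a^TE[GF(G)]|>t+N^{-1/4}\big)
\le2\exp\Big(-\frac{t^2}{2(\varsigma_F+N^{-1/4})^2}\Big)+p^{-\omega(1)} .
\]
(b) For an orthogonal projection $\Pi$, w.o.p.\
$|\Pi J(G)|\le(E|\Pi J(G)|^2)^{1/2}+N^{-1/4}$.
\end{lemma}

\noindent{\em Proof.} As in Chatterjee (2009), the point is that the Hessian is
small. We have
\[
\nabla^2F(w)=N^{-3/2}\sum_{i\in D(w)}v_if''(z_i)W_iW_i^T,\qquad
\nabla J(w)=N^{-1}\mathrm{diag}(f'(z_i))W_A^T .
\]
By (R2), both have norm at most $\ell^CN^{-1/2}$ when $|D(w)|\le N/4$, and at
most $p^C$ always. For $w=G+a$, the exceptional event has probability at most
$e^{(\ell^2-\sqrt N)/2}$, by (R3) and Cauchy--Schwarz. So for each fixed $k$,
both norms are eventually at most $N^{-1/3}$ in $L^k$. Part (b) follows from
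(\ref{pisier}) and Markov's inequality.

By Taylor's formula, and (\ref{pisier}) applied to $a^T\nabla F$, the variable
$F(G+a)-F(G)-a^TE\nabla F(G)$ has $L^k$ norm $O(\ell^2N^{-1/3})$. It is
therefore at most $N^{-1/4}$ in absolute value w.o.p. Also
$E\nabla F(G)=E[GF(G)]$.

It remains to bound $F(G)$, which has mean zero because $F$ is odd. Let $B_t$
be a Brownian motion with $B_1=G$. The martingale $E[F(B_1)|B_t]$ has quadratic
variation $\int_0^1\phi_t^2\,dt$, where $\phi_t=|E[\nabla F(B_1)|B_t]|$ and
$\int_0^1E\phi_t^2\,dt=\varsigma_F^2$. By (\ref{pisier}),
$\|\phi_t-E\phi_t\|_{L^k}\le C_kN^{-1/3}$. By Minkowski's inequality, the
quadratic variation is at most $(\varsigma_F+N^{-1/4})^2$ w.o.p. The
exponential martingale inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{split}}

Given $\y$, the rows of $\X$ are independent $N(y_k\beta,I-\beta\beta^T)$.
Multiply $\X$ on the left by an orthogonal matrix, chosen from $\y$, whose
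first row is $\y^T/|\y|$. The first row of the product is $u^T$, and the others
form $W$. Statements (a) and (b) follow from
$|n\hat\sigma_{ij}-W_i^TW_j|=|u_iu_j|\le\ell^2$. \qed

\subsection{Proof of Lemma \ref{reclem}}

We show by induction on $t=|K|$ that, w.o.p., the entries of $\hat W^K$ are at
most $\ell$ in absolute value, and that $\hat W^KW_{A(K)}^T/p$ and
$\hat W^K(\hat W^K)^T/p$ are within $\varepsilon_t$ of $\mu_tI$. For $t=0$ this
holds with $\varepsilon_0=p^{-c}$, by (\ref{bern}).

Fix $k\in K$, and condition on $\hat W^\emptyset$ and $W_{A(K\setminus k)}$.
The pairs $(\hat W_i^K,W_i)$, $i\in A_k$, are then independent and identically
distributed. Write $\mu=\mu_{t-1}$. By Lemma \ref{mom}, the numerator
$\tilde w$ in (\ref{rec}) satisfies
\begin{equation}\label{step}
E\tilde wW_i^T=\Db\mu I+O(\varepsilon_{t-1}+p^{-c}),\qquad
E\tilde w\tilde w^T=\Db\mu(1+\Db\mu)I+O(\varepsilon_{t-1}+p^{-c}).
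\end{equation}
So $E\hat W^K_iW_i^T$ and $E\hat W^K_i(\hat W^K_i)^T$ both equal
$\Db\mu(1+\Db\mu)^{-1}I$, up to the same error. By Lemma \ref{tail}(a), the
entries of $\hat W_i^K$ are at most $\ell$ w.o.p. Apply (\ref{bern}) to the
pairs, with $B=2N\ell^2$ and with $p$ as the bound on their number, and sum
over the classes in $K$. This gives
$\varepsilon_t\le C(\varepsilon_{t-1}+Lp^{-c})$, so
$\varepsilon_L\le p^{-c+o(1)}$. Only polynomially many events are involved.

For the last claim, write the recursion as $\mu_t=\phi_t(\mu_{t-1})$. Each
$\phi_t$ is increasing, and $\phi_t(\mu)/\mu$ is decreasing. Fix
$0<\mu'<\mu_*$. There is $c>0$ such that $\phi_t(\mu')\ge(1+c)\mu'$ for all
large $p$ and all $t\ge L-\sqrt L$. For those $t$, we get
$\mu_t\ge\min\{(1+c)\mu_{t-1},\mu'\}$. Every $\mu_t$ is at least
$\kappa\ell^{-5}$, and $(1+c)^{\sqrt L}\ell^{-5}\to\infty$. Hence
$\mu_L\ge\mu'$ eventually. \qed

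\subsection{Proof of Lemma \ref{key}}

Label $S=\{0,1,\dots,s'\}$, where $s'=s-1$ and $0$ is the variable tested.
Given the other columns, $W_0$ is shifted by a vector of length about
$\sqrt\ell$. We first embed this shift in a large family. We then show that
$W_0$ cannot be estimated, and deduce that the shift cannot be detected.

\medskip\noindent{\bf Step 1. Copies of the true variables.}
Let $M=\lceil\ell^2\rceil$ and $h'=s'\rho^2$. Let $\cW$ be a collection of
independent standard normal vectors $G_i,Z_{i,t}\in\mathbb R^N$, for
$1\le i\le s'$ and $1\le t\le M$. With $\bar G$ the mean of the $G_i$, define
the \emph{copies}
\[
W_{i,t}=\sqrt{h'}\,(G_i-\bar G)+\sqrt{1-h'}\,Z_{i,t}.
\]
Let $b$ be independent and uniform on $\{1,\dots,M\}^{s'}$, and put
\[
a_b=-\zeta\sum_iZ_{i,b_i},\qquad \zeta=\rho^2/\sqrt{1-h'}=O(1/s).
\]
Call $W_0$ and the $W_j$, $j\notin S$, the \emph{free} columns. Under $Q_0$
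they are independent standard normal vectors, independent of $(\cW,b)$. Under
$Q_1$ we add $a_b$ to $W_0$. Let $\cO$ consist of $\cW$, the lengths of the
free columns, and all retained products of a free column with another free
column or a copy.

The pair $(b,\cO)$ determines $T_\tau$ for the matrix formed by the
$W_{i,b_i}$ and the free columns. Under $Q_0$, this $T_\tau$ has law $P_{S,0}$.
Under $Q_1$, the rows of the matrix have covariance $I-\beta\beta^T$, except
that the $(0,0)$ entry is larger by $O(1/s)$. The resulting law of $T_\tau$ is
within $O(\sqrt N/s)=o(1)$ of $P_S$ in total variation. For any event $B$, we
have $Q_1(B)\le(\KL(Q_1\|Q_0)+\log2)/\log(1/Q_0(B))$. It therefore suffices to
prove that
\begin{equation}\label{goal}
\KL\big(Q_1(b,\cO)\,\|\,Q_0(b,\cO)\big)
=I_{Q_1}(b;\cO\mid\cW)+\KL\big(Q_1(\cO)\,\|\,Q_0(\cO)\big)=o(\ell).
\end{equation}

Let $\varpi=s'\zeta^2$, so that $N\varpi=O(\ell)$ and $N\varpi^2\to0$. Let
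$\omega$ be the fraction of positions at which $b$ agrees with an independent
copy $b'$. The $\chi^2$ divergence between the two laws of $(\cW,W_0)$
satisfies
\begin{equation}\label{chi}
1+\chi^2=Ee^{a_b^Ta_{b'}}=E\big((1-\varpi\omega)^2-\varpi^2\big)^{-N/2}
\le\exp\Big(CN\varpi^2+\frac{s'(e^{N\varpi/s'}-1)}{M}\Big)\to1 .
\end{equation}
So the last divergence in (\ref{goal}) tends to zero.

\medskip\noindent{\bf Step 2. An upper bound on the total information.}
In this step and the next we work under $Q_0$. Rename the free columns
$w_1,\dots,w_{p'}$, where $p'=p-s'$. Fix $\eta>0$ and put
$\kappa=1/(1+\eta^2)$. Let $w_j^\circ$ be $w_j$ plus independent $N(0,\eta^2I)$
noise.

Let $D_j$ index the copies and the earlier free columns whose products with
$w_j$ are retained. Let $R_j$ record $D_j$, these products, and $|w_j|^2$. If
$|D_j|>N/2$, set $R_j=*$ instead. The symbol $*$ w.o.p.\ never occurs. Indeed,
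(R3) bounds the number of free columns in $D_j$ by $N/4$. For fixed $t$, the
family $(W_{i,t})_i$ has the law of an independent standard normal family minus
a fraction of its mean. That mean changes each product by at most
$\ell/\sqrt{s'}$ w.o.p. Thus each $t$ contributes at most a binomial count of
mean $O(s'q)$, which is below $N/(4M)$ w.o.p. When $*$ does not occur,
$R=(R_j)$ and $\cW$ determine $\cO$.

We claim that
\begin{equation}\label{infoup}
I(w^\circ;R\mid\cW)\le(1/4+o(1))Np .
\end{equation}
Define a reference law $\pi_j$ that gives mass $1/2$ to $*$. Otherwise it
includes each eligible index independently with probability $q$, and draws all
real coordinates independently from the standard Cauchy law. By the chain rule
and convexity of divergence,
\[
I(w^\circ;R\mid\cW)\le
\sum_jE\,\KL\big(\mathrm{law}(R_j\mid w_j^\circ,w_{<j},\cW)\,\|\,\pi_j\big).
\]
In this conditional law, $w_j\sim N(\kappa w_j^\circ,\kappa\eta^2I)$. Let
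$\Gamma_D$ be $N^{-1}$ times the Gram matrix of the vectors indexed by $D$. The
products indexed by $D$ are normal with covariance $\kappa\eta^2\Gamma_D$.
Given them, $|w_j|^2/(\kappa\eta^2)$ is a shifted noncentral $\chi^2$ variable
with at least two degrees of freedom, so its density is at most $1/2$. Hence
the density of $R_j$ on $\{D_j=D\}$ is at most
$C_\eta^{|D|+1}(\det\Gamma_D)^{-1/2}$.

To control the determinant, fix $D$ with $|D|\le N/2$ and condition on the
$G_i$. Each squared Gram--Schmidt distance, given the previous vectors,
stochastically dominates $(1-h)\chi^2_{\lceil N/2\rceil}$. Therefore
$E(\det\Gamma_D)^{-N/8}\le C^{N|D|}$, and
\[
E\sum_{|D|\le N/2}(2C)^{-N|D|}(\det\Gamma_D)^{-N/8}\le(1+2^{-N})^{2p}\le2 .
\]
Jensen's inequality gives
$E[-\log\det\Gamma_{D_j};\,R_j\ne*]\le C'E|D_j|+1$.

Finally, $E|D_j|=(1+o(1))(j-1+Ms')q=O(N/\ell)$, and all products are at most
$\ell$ w.o.p. So the $j$th divergence has expectation at most
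\[
E|D_j|\log(1/q)+O_\eta(pq\log\ell+\ell)=\frac{Nj}{2p}+o(N),
\]
by (\ref{q}) with $\Delta=1$. Summing over $j$ proves (\ref{infoup}).

\medskip\noindent{\bf Step 3. A free column cannot be estimated.}
We show that the recursion (\ref{rec}) already accounts for all the information
in (\ref{infoup}). This is an area argument in the manner of Deshpande and
Montanari (2014).

For each $j$, independently draw a label $b^{(j)}$ from
$Q_1(b\in\cdot\mid\cW,W_0=w_j)$. The labels have total entropy at most
$ps'\log M=o(Np)$. So (\ref{infoup}) also holds for
$R^+=(R,b^{(1)},\dots,b^{(p')})$. By exchangeability,
\[
\vartheta_p=N^{-1}E\big|E[w_j\mid\cO,b^{(1)},\dots,b^{(p')}]\big|^2
\]
does not depend on $j$. Suppose that $\vartheta_p\ge\vartheta$ along a
subsequence, for some $\vartheta\in(0,1)$.

We project all estimators onto the ball of radius $2\sqrt N$. This increases
their mean squared errors by at most $o(1)$, and events of probability $o(1)$
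then contribute $o(N)$. Let $j/p\to\delta\in(0,1)$. There are two estimators of
$w_j$ from $(\cW,R^+,w^\circ_{<j})$.

The first is the conditional mean above. Its mean squared error per coordinate
is at most $1-\vartheta+o(1)$.

For the second, run (\ref{rec}) from $\kappa w_{<j}^\circ$, with classes formed
from the indices after $j$, and use $\hat WJ(w_j)/(1+\Db\mu_L)$. By Lemma
\ref{reclem} and (\ref{step}), its error per coordinate is at most
$1/(1+\mu_*)+o(1)$. Here $\mu_*$ solves
$\mu^2+\delta(1-\kappa)\mu=\kappa\delta$, so $\mu_*\ge\kappa\sqrt\delta$.

The normal law maximizes entropy for a given second moment. Hence
\[
\frac2NI(w_j^\circ;R^+,w_{<j}^\circ\mid\cW)\ge
\log\frac{1+\eta^2}{\eta^2+\min\{1-\vartheta,\ (1+\kappa\sqrt\delta)^{-1}\}}
-o(1).
\]
These mutual informations are nonnegative and sum to $I(w^\circ;R^+\mid\cW)$.
Apply Fatou's lemma and (\ref{infoup}), and then let $\eta\to0$. We obtain
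\[
\frac12\ge\int_0^1\max\{-\log(1-\vartheta),\ \log(1+\sqrt\delta)\}\,d\delta
>\int_0^1\log(1+\sqrt\delta)\,d\delta=\frac12 .
\]
This contradiction shows that $\vartheta_p\to0$.

By (\ref{chi}), the $Q_0$-law of $\cW$, the free columns and the label of $W_0$
is within $o(1)$ in total variation of the $Q_1$-law of $\cW$, the free columns
and $b$. Consequently
\begin{equation}\label{mmse}
E_{Q_1}\big|W_0-E_{Q_1}[W_0\mid\cO,b]\big|^2\ge N-o(N).
\end{equation}

\medskip\noindent{\bf Step 4. The shift cannot be detected.}
Given $\cW$, let $P_a$ be the law of $\cO$ when $W_0\sim N(a,I)$. Put
$\cI(a)=\mathrm{Cov}_a(E_a[W_0|\cO])$, so that $0\preceq\cI(a)\preceq I$. Then
(\ref{mmse}) says that $E\,\tr\cI(a_b)=o(N)$. For all vectors $a,a',d$,
\begin{equation}\label{local}
\KL(P_{a+d}\|P_a)\le2d^T\cI(a)d+2|d|^4,\qquad
d^T\cI(a)d\le d^T\cI(a')d+C|d|^2|a-a'| .
\end{equation}
For the first inequality, the likelihood ratio is
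$E_a[e^{d^T(W_0-a)-|d|^2/2}\mid\cO]$. Separating its linear term bounds the
$\chi^2$ divergence by $2d^T\cI(a)d+2(e^{|d|^2}-1-|d|^2)$. This suffices for
$|d|\le1$, and otherwise we use $\KL\le|d|^2/2$. For the second, note that
$|d|^2-d^T\cI(a)d$ is the least mean squared error for estimating $d^TW_0$. Use
under $a'$ the estimator that is optimal under $a$. By Cauchy--Schwarz, its
error grows by at most $C|d|^2(e^{|a-a'|^2}-1)^{1/2}$. This suffices for
$|a-a'|\le1$, and the other case is trivial.

The $b_i$ are independent, so
$I(b;\cO\mid\cW)\le\sum_iI(b_i;\cO\mid\cW,b_{-i})$. The $i$th term is at most
the average divergence from $P_a$ at $a=a_b+\zeta Z_{i,b_i}$, a point that does
not depend on $b_i$. Apply (\ref{local}) with $d=-\zeta Z_{i,t}$ and $a'=a_b$:
\[
I_{Q_1}(b;\cO\mid\cW)\le
\frac{2\zeta^2}{M}\sum_{i,t}E\,Z_{i,t}^T\,\cI(a_b)\,Z_{i,t}
+O(s\zeta^3N^{3/2}+s\zeta^4N^2).
\]
The remainder tends to zero. Since $Ms'\gg N$, we have
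$\|\sum_{i,t}Z_{i,t}Z_{i,t}^T\|\le2Ms'$ w.o.p. So the main term is at most
$4\varpi E\,\tr\cI(a_b)+o(1)=o(\ell)$. This proves (\ref{goal}). \qed

\subsection{Proof of Theorem \ref{lower}}

Choose $\tau\le\sqrt n\nu-n^{-1/3}$ for which the limit (\ref{Delta}) equals
$1$. By Lemma \ref{split}(a), we may give the selector $(|\y|,u,T_\tau)$. Since
$|\y-\X b|^2=(|\y|-u^Tb)^2+|Wb|^2$ for every $b$, the likelihood of a set $S'$
is proportional to
\begin{equation}\label{lik}
\exp\Big\{-\Big(|\y|-\rho\sum_{j\in S'}u_j\Big)^2\Big/2\sigma^2\Big\}\,
\mathcal L_{S'}(T_\tau).
\end{equation}
Here $\mathcal L_{S'}$ is the density of $P_{S'}$ relative to the law of
$T_\tau$ for independent standard normal columns. It is equivariant under
permutations of the variables.

Fix a small $\varepsilon'>0$. For $i\in S$ let
\[
U_i=\{j\notin S:\mathcal L_{(S\setminus i)\cup j}(T_\tau)\ge
\mathcal L_S(T_\tau)\}.
\]
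Under $P_{S,i}$, the index $i$ is exchangeable with those outside $S$. Hence
$P_{S,i}(|U_i|<p^{1-\varepsilon'})\le2p^{-\varepsilon'}$. By Lemma \ref{key},
$P_S(|U_i|\ge p^{1-\varepsilon'})\to1$. By symmetry and the independence in
Lemma \ref{split}, this remains true when $i$ is chosen from $(u_j)_{j\in S}$.

We have $|\y|-u^T\beta=(\sigma^2+o_p(1))\sqrt n$ and $\rho\|u\|_\infty=o_p(1)$.
So, with probability tending to one, replacing $i$ by any $j\in U_i$ with
$u_j>u_i$ strictly increases (\ref{lik}). The $u_j$, $j\notin S$, are
independent $N(0,1)$ variables, independent of $U_i$ and $u_i$. Therefore, if
$u_i\le t\sqrt{2\ell}$ with $t\ge0$ and $t^2<1-2\varepsilon'$, at least
$p^{1-2\varepsilon'-t^2}$ replacements increase the likelihood, with
probability tending to one.

For (i), let $i$ minimize $u_i$ over $S$. By (\ref{u}), we may take
$t=(\sqrt r-\sqrt\theta)^++\varepsilon'$. As $r<r_0$, this is admissible for
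small $\varepsilon'$. So polynomially many sets are more likely than $S$. The
best list of a given length consists of the most likely sets, which proves (i).

For (ii), take $i$ uniformly from $S$, so that the sensitivity is
$P(i\in\hat S)$, and reveal $S\setminus i$. The best $\hat S$ then consists of
the most likely completions of $S\setminus i$. With $t=\sqrt r+\varepsilon'$
and $\varepsilon'$ small, more than $p^{1-r-\varepsilon}$ completions are more
likely than $i$, with probability tending to one. \qed

\subsection{Proof of Lemma \ref{Hlem}}

Apply Lemma \ref{reclem} with $\eta=0$, $\delta_0=0$ and $\alpha_0=1$, so that
$\mu_*=m$. The matrix $\hat W=W_{A_0}\Phi$ is not observed, but its rows lie in
the range of $\Pi$. Hence, w.o.p.,
\begin{equation}\label{capture}
W_A\Pi W_A^T/p\succeq W_A\hat W^T(\hat W\hat W^T)^{-1}\hat WW_A^T/p
\succeq(m-o(1))I .
\end{equation}
Condition on $W_A$. As $\Pi$ has rank at most $|A_0|$, Lemmas \ref{mom} and
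\ref{tail}(b) give $|\Pi J(W_j)|^2\le C\ell^{-5}$ w.o.p.\ for $j\in A'$. By
Lemma \ref{mom}, and (\ref{bern}) with $B=Cp\ell^{-5}$ and $k=|A'|$,
\[
\hat\Gamma=\Db\,\Pi W_A^TW_A\Pi/p+o(1).
\]
Weyl's inequality and (\ref{capture}) give
$\Lambda\succeq(\Delta m-o(1))I=(\Delta-1-o(1))I$. This bounds $\|H\|$. It also
gives $V\Pi=V$, and hence $\Lambda=\Db VW_A^TW_AV^T/p+o(1)$. Before columns are
set to zero, therefore, $OO^T=I+o(1)$. The matrix $O$ is square, so
$O^TO=I+o(1)$.

By (R2), setting $O(p/\ell^2)$ columns of a matrix $B$ with $\|B\|^2=O(p)$ to
zero changes $BW_A^T/p$ by $o(1)$, and it does not increase $\|B\|$. This
applies to $H$, because $\|H\|_F^2=O(Np)$. \qed

\subsection{Proof of Theorem \ref{upper}}

By Lemma \ref{split}(b), we may assume that $T_\tau$ is available. By (\ref{u})
and $r>\theta$, all true $|u_j|$ exceed $c\sqrt\ell$, while at most $p^{1-c'}$
others do. Thus $S\subseteq\mathcal C$ with probability tending to one. Next
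choose $t>0$ with $1-\theta<t^2<r$. All but $o_p(s)$ true variables exceed
$t\sqrt{2\ell}$ with the correct sign, and $o_p(s)$ others exceed it. Hence
$\tilde\beta^T\beta\to h$ in probability.

Condition on $(|\y|,u)$ with these properties and with
$\big||\y|-\sqrt n\big|\le\ell$. The columns in $A\cup A'$ are then standard
normal and independent of $W_{\mathcal C}$. Condition also on these columns,
with $W_A$ regular and the conclusions of Lemma \ref{Hlem} in force. Put
$\xi(w)=HJ(w)$ and $x=\sum_i\tilde\beta_i\xi(W_i)$.

\medskip\noindent{\bf Step 1. The imputed sum.} We claim that
\begin{equation}\label{x}
x^TOW\beta/N=h(1-h)+o_p(1),\qquad |x|^2/N\le h/m-h^2+o_p(1).
\end{equation}
Since $1+1/(\Delta-1)=1/m$, Lemma \ref{mom} gives, for $i\in\mathcal C$,
\[
E\xi(W_i)W_i^T=O+o(1),\qquad E\xi(W_i)\xi(W_i)^T\preceq(1/m+o(1))I .
\]
We have $E[W\beta|W_i]=(1-h)\beta_iW_i/(1-\beta_i^2)$, so the first quantity in
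(\ref{x}) has mean $h(1-h)+o(1)$. Distinct columns $W_i,W_j$ have
coordinatewise correlation $\varrho_{ij}=-\beta_i\beta_j/(1-\rho^2)$. Since
$\xi$ is odd, its Hermite expansion gives
\[
E\xi(W_i)^T\xi(W_j)=\varrho_{ij}N(1+o(1))+O(|\varrho_{ij}|^3N).
\]
Summing, $E|x|^2/N\le h/m-(\tilde\beta^T\beta)^2+o(1)$.

For concentration, let $D=D(W_i)$, and let $H_D$ consist of the corresponding
columns of $H$. By Lemma \ref{mom} and the bound on the column lengths,
\[
E\|H_D\|^4\le E\|H_D^TH_D\|_F^2\le
2q^2\|H^TH\|_F^2+2qN\ell^2\|H\|_F^2\le CN^3\ell .
\]
We have $\|\nabla\xi\|\le C\tau^3\|H_D\|\,\|W_D\|/N$. By (R2) and (R3),
$E\|\nabla\xi(W_i)\|^2\le\ell^C\sqrt N$. The covariance of $W$ is at most $I$,
so the Gaussian Poincar\'e inequality shows that
$\Var|x+tOW\beta|\le\ell^C\sqrt N$ for $t\in\{0,1,-1\}$. Polarization proves
(\ref{x}).

The same inequality gives $\Var|\xi(W_i)|\le\ell^C\sqrt N$. By Chebyshev's
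inequality, $|\xi(W_i)|\le N^{0.9}$ for all $s$ indices with
$\tilde\beta_i\ne0$, with probability tending to one. Thus
$\max_j|x-x_j|=o_p(\sqrt N)$.

Put $\bar w_j=\sum_{i\ne j}\beta_iW_i$. Let $\mathcal E_j$ be the event that
$|\bar w_j|^2\le N$ and that (\ref{x}) holds for $(x_j,\bar w_j)$ in place of
$(x,W\beta)$, with a deterministic error that tends to zero slowly enough. Then
$\mathcal E_j$ does not involve $W_j$, and
$P(\bigcap_{j\in\mathcal C}\mathcal E_j)\to1$.

\medskip\noindent{\bf Step 2. Tails of the corrected statistics.}
The rows of $W$ have precision matrix $I+\beta\beta^T/\sigma^2$. Given the
other columns, therefore,
\[
W_j\sim N(a_j,\varsigma_j^2I),\qquad
a_j=-\frac{\beta_j\bar w_j}{\sigma^2+\beta_j^2},\qquad
\varsigma_j^2=\frac{\sigma^2}{\sigma^2+\beta_j^2}.
\]
On $\mathcal E_j$ we have $|a_j|=O(\sqrt\ell)$ and $|v_j|^2=O(p)$. So only
$O(p/\ell^2)$ entries of $v_j$ are set to zero. As in the proof of Lemma
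\ref{Hlem}, it follows that $\Db W_Av_j/p=O^Tx_j/\sqrt N+o(1)$. For
$F=v_j^TJ$, Lemma \ref{mom} now gives
\[
a_j^TE[GF(G)]=-h\sqrt n\,\beta_j+o(\sqrt\ell),\qquad
\Var F(G)\le\frac{|x_j|^2}{Nm}+o(1)\le\frac{h(1-mh)}{m^2}+o(1).
\]
Since $N(1-\varsigma_j^2)^2\to0$, the density of $N(a_j,\varsigma_j^2I)$
relative to $N(a_j,I)$ is bounded in every fixed $L^k$. Let
$Y_j=-m^2F(W_j)/(1-mh)$, so that $\chi_j=u_j+Y_j$. By H\"older's inequality,
Lemma \ref{tail}(a) and (\ref{g}), uniformly in $t\ge0$,
\[
P\big(|Y_j-(g-1)\sqrt n\beta_j|>t,\ \mathcal E_j\big)\le
p^{o(1)}e^{-t^2/(2(g-1))}+p^{-3}.
\]
This holds conditionally on $(|\y|,u)$. Given $|\y|$, the variable $u_j$ is
normal with mean $|\y|\beta_j$ and variance at most $1$. Integrate over $u$.
For $t=O(\sqrt\ell)$, the probability that $j\in\mathcal C$, that all the
events above hold, and that $|\chi_j-g\sqrt n\beta_j|>t$, is at most
$p^{o(1)}e^{-t^2/(2g)}+p^{-3}$.

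By union bounds, for each $\varepsilon>0$, with probability tending to one,
\[
\max_{j\in\mathcal C\setminus S}|\chi_j|\le(1+\varepsilon)\sqrt{2g\ell},
\qquad
\min_{j\in S}\sgn(\beta_j)\chi_j\ge
(\sqrt{gr}-\sqrt\theta-\varepsilon)\sqrt{2g\ell}.
\]
Since $gr>r_0$, the second bound exceeds the first for small $\varepsilon$.
\qed

\subsection{Proof of Lemma \ref{bench}}

Let $z=\sgn(\beta)$. For $B\subseteq S$ put
$d_B=\Sh_{BB}^{-1}(\X_B^T\e/n-\lambda z_B)$ and $\e_B=\e-\X_Bd_B$. By the
Karush--Kuhn--Tucker conditions, the lasso has the correct signs if
$\|d_S\|_\infty<\rho$ and $|\X_j^T\e_S|/n<\lambda$ for all $j\notin S$.

Let $\Pi_B^\perp$ be the projection orthogonal to the columns of $\X_B$. Since
$s=o(n)$, uniformly over $B=S$ and $B=S\setminus j$,
\[
|\e_B|^2/n=|\Pi_B^\perp\e|^2/n+\lambda^2z_B^T\Sh_{BB}^{-1}z_B
\to v:=1-h+h/r_0
\]
in probability. For $j\notin B$, the vector $\X_j$ is independent of $\e_B$.
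Hence $\max_{j\notin S}|\X_j^T\e_S|/n\le\rho\sqrt{v/r}\,(1+o_p(1))$. For
$j\in S$, block inversion gives
\[
(d_S)_j=\frac{\X_j^T\e_{S\setminus j}/n-\lambda z_j}
{|\Pi^\perp_{S\setminus j}\X_j|^2/n},
\]
so $\|d_S\|_\infty\le(\rho\sqrt{\theta v/r}+\lambda)(1+o_p(1))$. Both
conditions hold when $r>vr_0=h+(1-h)r_0$.

For the lower bound, take $S$ uniform and the coefficients positive. The best
selector then minimizes the residual sum of squares. Let $i\in S$ minimize
$\X_i^T\e$, and let $j\notin S$ maximize $\X_j^T\e$. Given $\e$, these products
are independent $N(0,|\e|^2)$ variables. Exchanging $i$ for $j$ changes the
residual sum of squares by
\[
\rho^2|\X_i-\X_j|^2+2\rho(\X_i-\X_j)^T\e
=4\ell\big(r-\sqrt{(1-h)rr_0}+o_p(1)\big),
\]
which is negative when $r<(1-h)r_0$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. {\it J. ACM}
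{\bf 42}, 844--856.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by
thresholding. {\it Ann. Statist.} {\bf 36}, 2577--2604.
\item Bresler, G., Park, S. M. and Persu, M. (2018). Sparse PCA from sparse
linear regression. {\it Advances in Neural Information Processing Systems}
{\bf 31}.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order
Poincar\'e inequalities. {\it Probab. Theory Related Fields} {\bf 143}, 1--40.
\item Deshpande, Y. and Montanari, A. (2014). Information-theoretically optimal
sparse PCA. {\it IEEE International Symposium on Information Theory}.
\item Fernandez V, M. and Zhu, Y. (2026). Spectral concentration and recovery
in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\item Fletcher, A. K., Rangan, S. and Goyal, V. K. (2009). Necessary and
sufficient conditions for sparsity pattern recovery. {\it IEEE Trans. Inform.
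Theory} {\bf 55}. arXiv:0804.1839.
\item Genovese, C., Jin, J. and Wasserman, L. (2009). Revisiting marginal
regression. arXiv:0911.4080.
\item Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from
few samples: community detection and related problems. {\it IEEE Symposium on
Foundations of Computer Science}.
\item Jeng, X. J. and Daye, Z. J. (2010). Sparse covariance thresholding for
high-dimensional variable selection. arXiv:1006.1146.
\item Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in
high-dimensional variable selection. {\it Ann. Statist.} {\bf 40}, 73--103.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with
latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. {\it Conference on Learning Theory}.
\item Li, S. and Schramm, T. (2023). Spectral clustering in the Gaussian
mixture block model. arXiv:2305.00979.
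\item Liu, H., Wang, P., Huang, L., Qu, Q. and Balzano, L. (2024). Symmetric
matrix completion with ReLU sampling. arXiv:2406.05822.
\item Mao, C. and Zhang, S. (2024). Impossibility of latent inner product
recovery via rate distortion. arXiv:2407.11932.
\item Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and
adaptive noisy compressed sensing. {\it IEEE Trans. Inform. Theory} {\bf 66}.
arXiv:1809.03145.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach
spaces. {\it Lecture Notes in Mathematics} {\bf 1206}, 167--241.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
{\it J. Roy. Statist. Soc. B} {\bf 58}, 267--288.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random
matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy
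sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
{\it IEEE Trans. Inform. Theory} {\bf 55}, 2183--2202.
\end{list}
\end{document}
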